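# THE VALUE OF RECALL IN LEARNING FROM COMPARISONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a judge's calibration is unknown, comparing the two answers of each round can leave linear numerical regret unless the learner buys numerical audits. We ask whether comparisons can calibrate themselves once answers from different rounds may be compared, with no increase in labels per round. For every uniformly regular link family and a fixed number of actions, we show that the minimax regret without audits is $\sup_{1\le n\le T}n\,\omega(n^{-1/2})$ up to logarithms. The modulus $\omega$ involves only three scores at a time. For the cubic and quintic families known to need $\Omega(T)$ audits for square-root regret, one label per round and $O(\log^2T)$ stored answers give $\widetilde O(\sqrt{KT})$ regret over $K$ actions with no audits. Recall can remove one unknown shape parameter, in addition to an unknown scale, but never two. Every regret exponent in $[1/2,1]$ occurs for a family of two links.

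## 1 INTRODUCTION

Anonymous (2026) studies a learner that maximizes a numerical score while observing noisy comparisons of its two current answers. If the inverse of the comparison link is a known cubic, three labels per round give square-root regret. If one coefficient is unknown, regret is linear without audits, and restoring the square-root rate takes $\Omega(T)$ audits.

That protocol discards both answers at the end of each round. What is the price of calibration if the learner may keep an answer and compare it with later ones?

Three answers supply a constraint that two do not: their gaps add up. If $g$ is the inverse link and $w_1,w_2,w_3$ are the comparison means of the pairs $(1,0),(2,0),(2,1)$, then

$$g(w_1)+g(w_3)=g(w_2).$$

For $g(z)=\alpha z+\beta z^3$, any three distinct scores determine $\beta/\alpha$ through this identity. An environment can withhold the information by using only two scores, but then every increasing link recommends the same decisions. The difficulty lies between these cases. A third score may be rare, close to another score, or confined to an action that is seldom played.

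We show that the worst-case regret is nevertheless determined by a three-answer problem. The learner need not identify the link. It measures answers against two stored anchors, and any persistent error in that measurement forces one of logarithmically many corrections. For cubic inverses, the regret falls from $\Theta(T)$ to $\widetilde\Theta(\sqrt{KT})$.

## 2 PROBLEM SETUP

**Actions and numerical regret.** We use the payoff model of Anonymous (2026), with $T\ge K\ge2$. In round $t$ the learner announces $q_t\in\Delta_K$. The environment sees $q_t$ and the whole past and chooses $u_t\in[-1,1]^K$. Two actions $I_t,J_t$ are then drawn independently from $q_t$. The regret is

$$R_T=\max_i\sum_{t=1}^Tu_t(i)-\frac12\sum_{t=1}^T[u_t(I_t)+u_t(J_t)].$$

Each drawn action $i$ produces an *answer* $(t,i)$, whose hidden half-score is $y_t(i)=u_t(i)/2$.

**Comparisons with recall.** A label on answers with half-scores $y,y'$ is a sign with conditional mean $v(y-y')$ given the past. The link $v:[-1,1]\to[-1,1]$ is odd and fixed for the run. In each round the learner may request at most $m\ge1$ labels, each on any two answers produced so far. Unused labels are lost, and no score is ever revealed. The new assumption is that the same link applies to answers from different rounds.

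**Regular families.** The learner knows a nonempty family $\mathcal F$ containing $v$. We assume it is *regular*: for some $L\ge2$, every member satisfies

$$\frac{x-x'}L\le v(x)-v(x')\le L(x-x')\quad(x>x'),\qquad v(1)\le1-\frac1L.$$

Write $V_T(\mathcal F)$ for the minimax value of $\mathbb ER_T$. Unless stated otherwise, $c$, $C$ and $O(\cdot)$ involve constants depending only on $L$. Tildes hide powers of $\log T$, and all norms are supremum norms.

## 3 CALIBRATION THROUGH RECALL

### 3.1 WHEN STORED ANSWERS SUFFICE

The *signature* of a triple $a=(a_0,a_1,a_2)\in[-\frac12,\frac12]^3$ is

$$\sigma_v(a)=\big(v(a_1-a_0),\,v(a_2-a_0),\,v(a_2-a_1)\big).$$

The *disagreement* of two triples is the largest margin by which they rank two lotteries oppositely:

$$\delta(a,b)=\max_{\mu,\nu\in\Delta_3}\min\{\langle\mu-\nu,a\rangle,\langle\nu-\mu,b\rangle\}=\min_{0\le s\le1}\operatorname{osc}\big(sa-(1-s)b\big).\tag{3.1}$$

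Here osc is the largest coordinate minus the smallest, and the equality is the bilinear minimax theorem. Define

$$\omega(\varepsilon)=\sup\{\delta(a,b):v,\tilde v\in\mathcal F,\ \|\sigma_v(a)-\sigma_{\tilde v}(b)\|\le\varepsilon\},\qquad \Gamma(S)=\sup_{1\le n\le S}n\,\omega(n^{-1/2}),$$

with $n$ real. Call $\mathcal F$ *rigid* if $\omega(0)=0$. This means that triples with equal signatures agree up to an increasing affine map.

**Theorem 3.1 (Three answers determine the rate).** *Let $\mathcal F$ be regular.*

1. *$V_T(\mathcal F)\ge c\max\{\sqrt{KT},\,\Gamma(T)/m\}$.*
2. *If $\mathcal F$ is rigid, then $V_T(\mathcal F)\le CK\,\Gamma(T/K)\log^6T$. One label per round and $O(\log^2T)$ stored answers suffice.*
3. *For fixed $K,m,\mathcal F$, we have $V_T(\mathcal F)=\widetilde\Theta(\Gamma(T))$. The value is $o(T)$ if $\omega(0+)=0$ and $\Theta(T)$ otherwise. For closed $\mathcal F$, the condition $\omega(0+)=0$ is equivalent to rigidity.*

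Section 4 proves the lower bound. Section 5 gives the algorithm, and Appendix A completes the proof.

### 3.2 ONE SHAPE PARAMETER IS FREE

**Theorem 3.2 (Structure of learnable families).** *Let $\mathcal F$ be regular.*

*(a) Suppose that for all $v,\tilde v\in\mathcal F$, the ratio $\tilde v^{-1}(z)/v^{-1}(z)$ is monotone on the common positive domain. Then $\omega(\varepsilon)\le5L\varepsilon$ and $V_T(\mathcal F)=\widetilde\Theta(\sqrt{KT})$.*

*(b) If $\mathcal F$ is rigid, then for all $v,\tilde v\in\mathcal F$ and $0<h\le1/2$,*

$$\|v-\tilde v\|\le C\Big(|v(1)-\tilde v(1)|+\frac{|v(h)-\tilde v(h)|}h+h\Big).\tag{3.2}$$

*Consequently $\mathcal F$ has an $h$-net of size $O(h^{-2})$, and of size $O(h^{-1})$ if its members share $v(1)$.*

*(c) For every real $d\ge2$, some regular two-link family has $V_T=\widetilde\Theta(T^{1-1/d})$ for fixed $K,m$.*

Letting $h\downarrow0$ in (3.2) shows that a differentiable link in a learnable family is determined by its slope at a tie and its value at the largest gap. The family has box-counting dimension at most two, or at most one when the endpoint is fixed. Cubic inverses attain both dimensions.

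**Corollary 3.3 (Explicit families).** *The value is $\widetilde\Theta(\sqrt{KT})$ for each of the following.*

1. *Any regular family with inverses of the form $\alpha z+\beta z^3$, including the cubic family of Anonymous (2026, Theorem 3.2).*
2. *The quintic family of Anonymous (2026, Theorem 4.1), with inverses $2z+\alpha(z^3-z/4)+\frac14(z^5-z/16)$ on $[-\frac12,\frac12]$ and $|\alpha+5/72|\le1/16$.*
3. *Any regular family mixing linear, probit and logistic links with unknown temperatures.*

*The value is $\Theta(T)$ for the two links with inverses $2z$ and $2z+z^5-z^3/4$ on $[-\frac12,\frac12]$.*

**Interpreting the boundary.** Without recall, a known link is learnable with cap $m$ exactly when its inverse is a polynomial of degree at most $m$ (Anonymous, 2026, Theorem 3.1). Thus, if each member of a regular family is learnable with four labels per round, recall learns the whole family without audits. Five is the first cap for which this implication fails.

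## 4 LOWER BOUND: INDISTINGUISHABLE TRIPLES

### 4.1 CLOSE SIGNATURES AND OPPOSITE DECISIONS

Fix $1\le n\le T$ and links and triples with $\|\sigma_v(a)-\sigma_{\tilde v}(b)\|\le n^{-1/2}$. Let $\mu,\nu$ attain $\delta=\delta(a,b)$, and put $N=\lceil n/(8mL)\rceil$.

In each of the first $N$ rounds, independently give action 1 a type drawn from $\mu$, and all other actions a common type drawn from $\nu$. World 1 uses link $v$ and gives type $k$ the half-score $a_k$. World 2 uses $\tilde v$ and $b_k$. All later utilities are zero. We may reveal the types after the proposals, since their law is the same in both worlds.

The KL divergence between signs with means $z,\tilde z$ is at most their chi-squared divergence, $(z-\tilde z)^2/(1-\tilde z^2)$. This is at most $L/n$ for any pair of available answers. At most $n/(8L)$ labels precede round $N$. By the chain rule and Pinsker's inequality, the two laws of the history entering that round have total variation at most $1/4$.

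Action 1 is better than the others by at least $2\delta$ in mean utility in world 1, and worse by at least $2\delta$ in world 2. Therefore

$$\mathbb E_1R_T+\mathbb E_2R_T\ge2\delta\sum_{t\le N}\big(1-\mathbb E_1q_t(1)+\mathbb E_2q_t(1)\big)\ge\tfrac32\delta N.$$

Taking suprema gives $V_T\ge3\Gamma(T)/(32mL)$.

For the other term, a bandit policy that observes both proposed scores can simulate every label. It makes $2T$ pulls, ignoring the second observation when $I_t=J_t$. For $n\ge K$, every policy making $n$ pulls has pseudo-regret at least $c\sqrt{Kn}$ on some Bernoulli instance (Auer et al., 2002, Section 5). Hence $V_T\ge c\sqrt{KT}$, proving Theorem 3.1(1).

### 4.2 WHAT MUST BE REMEMBERED

**Proposition 4.1 (Restricted recall).** *Suppose $\mathcal F$ contains two links whose inverses are not proportional on any interval $(0,z_0)$. For any label cap, the minimax regret is at least*

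1. *$c_{\mathcal F}T/\tau$ if only answers from the latest $\tau$ rounds can be compared;*
2. *$c_{\mathcal F}T$ if only one answer can be kept between rounds.*

*Proof.* Choose $z_1,z_2>0$ such that $x_k=v^{-1}(z_k)$ and $\tilde x_k=\tilde v^{-1}(z_k)$ are at most $1/2$ and $x_1/x_2\ne\tilde x_1/\tilde x_2$. As in Anonymous (2026, Lemma J.1), choose $p\in(0,1)$ so that $px_1-(1-p)x_2$ and $p\tilde x_1-(1-p)\tilde x_2$ have opposite signs.

An *active* round has type 1 with probability $p$, in which case action 1 leads all others by $x_1$ in half-score. Otherwise it has type 2, and action 1 trails them by $x_2$. The second world uses tildes throughout.

For the first claim, activate rounds $1,\tau+1,2\tau+1,\dots$. Set the lower half-score of an active round, and every half-score of other rounds, to zero.

For the second claim, activate every round and use the half-scores $-\frac12+n_1x_1+n_2x_2$ with $(n_1,n_2)\in\{0,1\}^2$. A round of type $k$ uses the vertex of the stored answer, or $(0,0)$ if there is none, together with the vertex obtained by flipping $n_k$.

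In both constructions, the available answers take at most two scores, and each label mean is the same in the two worlds. The histories thus have the same law while the best actions differ. The two regrets sum to at least a constant per active round. ∎

## 5 ALGORITHM AND UPPER BOUND

Assume $\mathcal F$ is rigid. Theorem 3.2(b), whose proof is independent of this section, gives a $T^{-1/2}$-net of $O(T)$ members of $\mathcal F$. The algorithm runs in phases. Each phase fixes a subset $\mathcal G$ of this net and two anchor answers, with half-scores $a_0,a_1$.

### 5.1 A SCALE DEFINED BY TWO ANCHORS

A third answer with half-score $a_2$ has signature $w=\sigma_v(a)$. For $\tilde v\in\mathcal G$, extend $g=\tilde v^{-1}$ to $\mathbb R$ with slope one. Write $[z]_r$ for $z$ clipped to $[-r,r]$, and define

$$f_{\tilde v}(w)=\frac{w_1}{g(w_1)}\,g\big([w_2]_{2|w_1|}\big),\qquad F(w)=\frac1{3L^4}\operatorname*{median}_{\tilde v\in\mathcal G}f_{\tilde v}(w).$$

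We use the lower median and set $f_{\tilde v}(w)=0$ when $w_1=0$. Each candidate measures the new answer in units of the anchor gap, which cancels its overall scale.

Let $\Sigma_{\tilde v}$ be the compact set of all signatures under $\tilde v$. Call $w$ *$\varepsilon$-consistent* if $|w_2|\le2|w_1|+7\varepsilon$ and more than half the candidates satisfy $\operatorname{dist}(w,\Sigma_{\tilde v})\le3\varepsilon$. Put $\psi(\varepsilon)=\varepsilon+\omega(3\varepsilon)$.

**Lemma 5.1 (Consistent answers are measured accurately).** *The function $F$ is 1-Lipschitz and $F(0)=0$. There is $\lambda\in[1/(3L^5),1]$, depending only on $v$ and the anchors, such that every $\varepsilon$-consistent $w=\sigma_v(a)$ satisfies*

$$|F(w)-\lambda(a_2-a_0)|\le C\psi(\varepsilon).$$

### 5.2 MEASURING AND CHECKING WITH ONE LABEL PER ROUND

Fix $S\in[1,T/K]$, and set $\Lambda=5\log T$ and $\ell=\lfloor\log_2S\rfloor$. For $0\le j\le\ell$, let

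$$\varepsilon_j=\sqrt{2\Lambda/2^j},\qquad h_j=3\cdot2^j(\ell+1),\qquad r_j=\frac1{2Kh_j}.$$

Also set $\gamma=1/(2\sqrt{KT})$, $H=25\Lambda^2$ and $\eta=1/(4H\sqrt{KT})$.

A *level-$j$ test* of an answer takes $2^j$ labels on each of the three pairs formed by that answer and the anchors. Let $\widehat w$ be the empirical signature, and $\widehat w^-$ the one computed from the first half of each sample. The test returns

$$Z_0=F(\widehat w),\qquad Z_j=[F(\widehat w)-F(\widehat w^-)]_{3\varepsilon_j}\quad(j\ge1).$$

With $\pi_{t,j}(i)=\min\{q_t(i),r_j\}$, define

$$X_t(i)=\sum_j\frac{\mathbf 1\{(t,i)\text{ gets a level-}j\text{ test}\}\,Z_{t,j}}{\pi_{t,j}(i)},\qquad Q_t(i)=H^2\Big(K+\frac1{q_t(i)}\Big),\qquad G_t=X_t+\eta Q_t.$$

**Algorithm 1 (Two-anchor learning).** Play uniformly in round 1 and use $(1,I_1)$ as both anchors. Let $\mathcal G$ be the whole net. For $t=2,\dots,T$:

1. Take the first copy of exponential weights that has no unfinished test, creating one with equal weights if needed. Let $\rho_t$ be its normalized weights. Announce $q_t(i)=(1-K\gamma)\rho_t(i)+\gamma$.
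2. Independently for each $j$, append a level-$j$ test of $(t,I_t)$ to queue $j$ with probability $\pi_{t,j}(I_t)/q_t(I_t)$.
3. Spend this round's label on the oldest test in queue $t\bmod(\ell+1)$, if any.
4. If a level-$j$ test finishes, apply the first applicable rule below. Either rule ends the phase and discards all tests and copies.
   - *Anchor rule.* If $|\widehat w_2|>2|\widehat w_1|+4\varepsilon_j$, the tested answer replaces anchor $a_1$.
   - *Halving rule.* If at least half, but not all, of the candidates have $\operatorname{dist}(\widehat w,\Sigma_{\tilde v})>2\varepsilon_j$, delete those candidates.
5. When the last test opened in a round $s$ of the current phase finishes, multiply the weights of that round's copy by $e^{\eta G_s(i)}$. Do this immediately if the round opened no test.

A test may last for a large part of the horizon. Only $O(\Lambda^2)$ tests are unfinished at once, however, so few copies and stored answers are needed.

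**Proposition 5.2 (Regret of Algorithm 1).** *For every $v\in\mathcal F$ and every environment,*

$$\mathbb ER_T\le CT\psi(\varepsilon_\ell)+C\Lambda^6\big(\sqrt{KT}+K\Gamma(S)\big).$$

## 6 RELATED WORK AND CONCLUSION

Anonymous (2026) supplies the payoff model, the cubic and quintic families, and the square-root versus linear dichotomy for current-pair comparisons. Sankagiri et al. (2025) compare new items with previously consumed ones in a contextual bandit. They obtain square-root regret by building a sufficiently diverse history. Here an adversary controls the scores and may keep the link unidentifiable.

Recovering cardinal utility from choice probabilities is classical when the set of alternatives is rich (Debreu, 1958). Yellott (1977) studies when different Thurstone models give the same choice probabilities. Theorem 3.1 requires no richness, and quantifies the cost when identification is weak. Expressing a rate through a modulus follows Donoho & Liu (1991). A continuum of exponents is known for general partial monitoring with infinitely many outcomes (Lattimore, 2022).

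The algorithm combines established tools: multilevel estimation (Giles, 2008; Rhee & Glynn, 2015), halving (Littlestone, 1988), confidence-adjusted exponential weights (Auer et al., 2002), and parallel copies for delayed feedback (Joulani et al., 2013). Chayti et al. (2026) use unbiased gap estimation from comparisons in optimization. The hypothesis of Theorem 3.2(a) is the star order, whose relation to superadditivity is classical (Bruckner & Ostrow, 1962). Part (b) uses a horizontal-chord argument, and part (c) uses a Takagi-type series.

For a cubic judge, the need for audits comes from discarding answers, and a few stored answers remove it. A second unknown shape parameter creates an ambiguity that no amount of recall resolves.

## A THE UPPER BOUND: COMPLETE PROOF

### A.1 TWO FACTS ABOUT THE MODULUS

For $\varepsilon\le1$, the triples $(0,0,\pm\varepsilon/(2L))$ show that $\omega(\varepsilon)\ge\varepsilon/(2L)$. Also $\omega\le1$. Treating $\varepsilon\le1$ and $\varepsilon>1$ separately gives

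$$\Gamma(S)\ge\frac{\sqrt S}{2L},\qquad \varepsilon+\omega(\varepsilon)\le4L\varepsilon^2\,\Gamma(S)\quad(\varepsilon\ge S^{-1/2}).\tag{A.1}$$

In particular, $\psi(\varepsilon_j)\le C\Lambda2^{-j}\Gamma(S)$ for $j\le\ell$.

Next write $A_k=a_k-a_0$ and $B_k=b_k-b_0$. Then

$$|A_1B_2-A_2B_1|\le\delta(a,b)\,(|A_1|+|A_2|+|B_1|+|B_2|).\tag{A.2}$$

Indeed, for the minimizing $s$ in (3.1), the numbers $E_k=sA_k-(1-s)B_k$ satisfy $|E_k|\le\delta(a,b)$. Moreover, $A_1B_2-A_2B_1=E_1(A_2+B_2)-E_2(A_1+B_1)$.

### A.2 PROOF OF LEMMA 5.1

On the convex cone $w_1>0$, $|w_2|\le2w_1$, the function $w_1g(w_2)/g(w_1)$ is locally Lipschitz. Its two partial derivatives are almost everywhere bounded by $2L^4$ and $L^2$. Its absolute value is at most $2L^2w_1$, so it extends continuously to the origin. Composing with $w\mapsto(|w_1|,[w_2]_{2|w_1|})$ shows that $f_{\tilde v}$ has Lipschitz constant at most $2L^4+2L^2\le3L^4$. Taking a median preserves this bound.

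Let $\lambda_0=w_1/A_1\in[1/L,L]$, with $\lambda_0=1$ if $A_1=0$, and put $\lambda=\lambda_0/(3L^4)$. If $|w_1|\le7\varepsilon$, then $|w_2|\le21\varepsilon$, and both $F(w)$ and $A_2$ are $O(\varepsilon)$.

Suppose $|w_1|>7\varepsilon$. Take any candidate with a signature $w'=\sigma_{\tilde v}(b)$ within $3\varepsilon$ of $w$. Regularity gives

$$|A_1|,|B_1|\ge c|w_1|,\qquad |A_1|,|A_2|,|B_1|,|B_2|\le C|w_1|.$$

Since $|w'_2|\le2|w'_1|+16\varepsilon$, clipping moves $w'_2$ by at most $16\varepsilon$. Hence

$$f_{\tilde v}(w)=f_{\tilde v}(w')+O(\varepsilon)=w_1\frac{B_2}{B_1}+O(\varepsilon)=w_1\frac{A_2}{A_1}+O\big(\varepsilon+\omega(3\varepsilon)\big),$$

where the last step uses (A.2). More than half the candidates satisfy this estimate, so their median does too. ∎

### A.3 MOMENTS OF THE ESTIMATOR

For the analysis, draw all labels of a test when it is opened, and hide each from both players until it is requested. This leaves the law of the interaction unchanged. It also defines $X_t$ and $G_t$ when a test is later discarded.

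Let $\mathbb E_t$ condition on $u_t$ and on everything drawn before round $t$, including hidden labels. The current phase, anchors, $F$ and $q_t$ are fixed under this conditioning. Write $w_t(i)=\sigma_v(a_0,a_1,y_t(i))$ and $\mu_t=\mathbb E_tX_t$.

Hoeffding's inequality gives $\|\widehat w-w\|\le\varepsilon_j$ for a level-$j$ test, except with probability $6e^{-\Lambda}$. Since $\varepsilon_j+\varepsilon_{j-1}\le3\varepsilon_j$, clipping changes $Z_j$ with probability at most $12e^{-\Lambda}$, and then by at most two. Without clipping, the means of $Z_0,\dots,Z_\ell$ telescope to the mean of $F(\widehat w)$ at level $\ell$. Answer $(t,i)$ gets a level-$j$ test with probability $\pi_{t,j}(i)$, so

$$|\mu_t(i)-F(w_t(i))|\le C\varepsilon_\ell.\tag{A.3}$$

Using $1/\pi_{t,j}(i)\le1/q_t(i)+1/r_j$, $\ell+1\le\Lambda/3$ and $2^\ell\le T/K$, we obtain

$$|X_t(i)|\le\sum_j3\varepsilon_j\Big(\frac1\gamma+\frac1{r_j}\Big)\le H\sqrt{KT},\qquad \mathbb E_tX_t(i)^2\le(\ell+1)\sum_j\frac{9\varepsilon_j^2}{\pi_{t,j}(i)}\le Q_t(i).$$

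Thus $\eta|X_t(i)|\le1/4$. Also $\eta^2Q_t(i)\le3/16$, so $\eta|G_t(i)|\le1$. Since $\rho_t\le2q_t$,

$$\langle\rho_t,Q_t\rangle\le3KH^2,\qquad\mathbb E_t\langle\rho_t,G_t^2\rangle\le8KH^2.\tag{A.4}$$

### A.4 A GOOD EVENT

Call round $t$ *$j$-bad* if $w_t(i)$ is not $\varepsilon_j$-consistent for some action $i$. This is determined before the proposals are drawn. Put $M_j=\lceil\Lambda/\min\{\gamma,r_j\}\rceil$. Consider four events.

**(E1)** Every level-$j$ test satisfies $\|\widehat w-w\|\le\varepsilon_j$.

**(E2)** Every interval of $n$ rounds opens at most $n/h_j+\Lambda$ tests of level $j$.

**(E3)** Among any $M_j$ successive $j$-bad rounds, one opens a level-$j$ test on an answer whose signature is not $\varepsilon_j$-consistent.

**(E4)** For every phase $P$ and action $i$,

$$\sum_{t\in P}(\mu_t(i)-G_t(i))\le\frac\Lambda\eta,\qquad\sum_{t\in P}\langle\rho_t,X_t-\mu_t-\eta Q_t\rangle\le\frac\Lambda\eta.$$

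Each instance fails with probability at most $6e^{-\Lambda}$. For (E1) this was shown above. For (E2), a round opens a level-$j$ test with conditional probability at most $Kr_j=1/(2h_j)$, so the count $N$ satisfies $\mathbb Ee^N\le e^{n/h_j}$. For (E3), each bad round opens such a test with conditional probability at least $\min\{\gamma,r_j\}$.

For (E4), suppose $|\eta Y|\le1$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb E_t\exp(\eta(Y-\mathbb E_tY)-\eta^2\mathbb E_tY^2)\le1$. Apply this with $Y=-X_t(i)$ and $Y=\langle\rho_t,X_t\rangle$. Membership in the $k$-th phase is predictable, so the products over that phase are supermartingales, and Markov's inequality applies.

There are $O(T^3)$ instances. All four events therefore hold except with probability $O(T^{-2})$, and the exception contributes $O(1)$ to expected regret. We now work on this good event.

### A.5 QUEUES, PHASES AND MEASUREMENT ERROR

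**Queues.** Consider queue $j$ after the arrivals of round $t$. Let $s\le t$ be the last round at whose start it was empty. It has since completed at least $\lfloor(t-s)/h_j\rfloor$ tests, so (E2) bounds its length by $\Lambda+1$. Each of its tests therefore finishes within $(\Lambda+1)h_j$ rounds, unless the phase ends first.

A new copy is created only when all existing copies have unfinished tests. Each phase thus uses $O(\Lambda^2)$ copies, and $O(\Lambda^2)$ answers are stored at once. To enforce the storage bound on every path, let the learner discard everything and play uniformly if a queue exceeds $\Lambda+1$. This changes nothing on the good event.

**Phases.** By (E1), the anchor rule applies only if $|w_2|>2|w_1|+\varepsilon_j$. It more than doubles $|w_1|$ and leaves it above $T^{-1/2}$, so it applies $O(\Lambda)$ times.

Let $v^*$ be a net member within $T^{-1/2}\le\varepsilon_\ell$ of $v$. Every level-$j$ test has $\operatorname{dist}(\widehat w,\Sigma_{v^*})\le2\varepsilon_j$, so $v^*$ is never marked for deletion. The net has $O(T)$ members, so the halving rule applies $O(\Lambda)$ times. There are $O(\Lambda)$ phases in total.

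**Bad rounds.** Suppose a level-$j$ test finishes on a signature that is not $\varepsilon_j$-consistent. By (E1), either $|\widehat w_2|>2|\widehat w_1|+4\varepsilon_j$, or at least half the candidates are farther than $2\varepsilon_j$ from $\widehat w$. In the second case $v^*$ is not among them. Either way the phase ends. By (E3), the number of $j$-bad rounds in a phase is at most

$$M_j+(\Lambda+1)h_j\le C\Lambda\sqrt{KT}+C\Lambda^2K2^j.\tag{A.5}$$

**Error.** Let $e_t=\max_i|F(w_t(i))-\lambda(y_t(i)-a_0)|$, which is at most two. If round $t$ is not $\ell$-bad, Lemma 5.1 gives $e_t\le C\psi(\varepsilon_\ell)$. Otherwise let $j$ be its least bad level. We have $j\ge1$ because $\varepsilon_0>2$. The lemma at level $j-1$ and (A.1) give $e_t\le C\Lambda2^{-j}\Gamma(S)$.

Multiply the first term of (A.5) by two and the second by this last bound. Summing over levels gives, for each phase $P$,

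$$\sum_{t\in P}e_t\le C|P|\psi(\varepsilon_\ell)+C\Lambda^2\sqrt{KT}+C\Lambda^4K\Gamma(S).\tag{A.6}$$

### A.6 REGRET AND THE HINDSIGHT COMPARATOR

A copy is used only after all its earlier updates have arrived. Since $\eta|G_t(i)|\le1$, the exponential-weights potential argument gives, over the rounds assigned to that copy and for every $i$,

$$\sum_t\big(G_t(i)-\langle\rho_t,G_t\rangle\big)\le\frac{\log K}\eta+\eta\sum_t\langle\rho_t,G_t^2\rangle.$$

This inequality is pathwise and does not need the final update to be delivered. Sum it over the $O(\Lambda^2)$ copies of a phase and use (E4) and (A.4):

$$\sum_{t\in P}\big(\mu_t(i)-\langle\rho_t,\mu_t\rangle\big)\le\frac{C\Lambda^3}\eta+\eta\sum_{t\in P}\big(\langle\rho_t,G_t^2\rangle+6KH^2\big).\tag{A.7}$$

By (A.3), the left side differs from $\lambda\sum_{t\in P}(y_t(i)-\langle\rho_t,y_t\rangle)$ by at most $2\sum_{t\in P}(e_t+C\varepsilon_\ell)$. The factor $\lambda\ge c$ is constant within the phase. Divide by it, insert (A.6), and sum over the $O(\Lambda)$ phases. The resulting bound holds for all $i$ simultaneously, so it covers the hindsight maximum.

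The last sum in (A.7) is nonnegative. By (A.4), its total expected contribution is $O(\eta TKH^2)=O(\Lambda^2\sqrt{KT})$. The first term contributes $O(\Lambda^4/\eta)=O(\Lambda^6\sqrt{KT})$. Replacing $\rho_t$ by $q_t$ costs at most $2K\gamma T=\sqrt{KT}$, and round 1 costs at most two. Finally, the realized payoff has conditional mean $\langle q_t,u_t\rangle$. This proves Proposition 5.2. ∎

**Proof of Theorem 3.1(2)–(3).** Take $S=T/K$. By (A.1), $T\psi(\varepsilon_\ell)\le C\Lambda K\Gamma(S)$ and $\sqrt{KT}\le2LK\Gamma(S)$. This gives part 2.

If $\omega(0+)>0$, then $T\omega(0+)\le\Gamma(T)\le T$, and part 1 with $R_T\le2T$ gives $V_T=\Theta(T)$. If $\omega(0+)=0$, the family is rigid, and parts 1 and 2 give $V_T=\widetilde\Theta(\Gamma(T))$. To obtain $o(T)$ even when $\omega$ decays very slowly, take $S=\sqrt T$ for $T\ge K^2$. Then $\psi(\varepsilon_\ell)\to0$ and $\Gamma(S)\le\sqrt T$.

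A closed regular family is compact by Arzelà–Ascoli. Continuity of $\sigma$ and $\delta$ then gives $\omega(0+)=\omega(0)$. ∎

## B STRUCTURE OF RIGID FAMILIES

For a pair of links, assume by symmetry that $v(1)\le\tilde v(1)$, and put $\varphi=\tilde v^{-1}\circ v$. This is an increasing $L^2$-Lipschitz map of $[0,1]$ into itself.

Suppose $\|\sigma_v(a)-\sigma_{\tilde v}(b)\|\le\varepsilon$. Relabel both triples so that $a$ is sorted. Let $x\le y$ be its two adjacent gaps, in either order, and let $s=x+y$. If $s=0$, then $\delta(a,b)=0$. Otherwise put $\kappa=\varphi(s)/s$. We claim

$$|\varphi(s)-\varphi(x)-\varphi(y)|\le3L\varepsilon,\qquad\delta(a,b)\le|\varphi(x)-\kappa x|+2L\varepsilon.\tag{B.1}$$

The corresponding signed gaps of $b$ lie within $L\varepsilon$ of $\varphi(x),\varphi(y),\varphi(s)$, and the first two sum to the third. This gives the first inequality. It also gives $\operatorname{osc}(\kappa a-b)\le|\varphi(x)-\kappa x|+2L\varepsilon$. Using the weight $\kappa/(1+\kappa)$ in (3.1) proves the second.

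### B.1 MONOTONE RATIOS: THEOREM 3.2(a)

The hypothesis says that $\varphi(x)/x$ is monotone. Hence $\kappa x-\varphi(x)$ and $\kappa y-\varphi(y)$ have the same sign. Their sum is $\varphi(s)-\varphi(x)-\varphi(y)$, so each has absolute value at most $3L\varepsilon$. By (B.1), $\omega(\varepsilon)\le5L\varepsilon$. Thus $\Gamma(S)\le5L\sqrt S$, and Theorem 3.1 gives the rate. ∎

### B.2 TWO NUMBERS DETERMINE THE LINK: THEOREM 3.2(b)

Now let $\kappa=\varphi(h)/h$ and $f(x)=\varphi(x)-\kappa x$. The function $f$ is $L^2$-Lipschitz and vanishes at $0$ and $h$. We show that

$$\|f\|\le|f(1)|+L^2h.\tag{B.2}$$

Let $x^*$ maximize $|f|$ on $[0,1]$. The bound is immediate if $x^*\le h$ or $x^*\ge1-h$. Otherwise $f(x+h)-f(x)$ has weakly opposite signs at $x=x^*-h$ and $x=x^*$, so it vanishes at some $x$ between them. At that point $\varphi(x+h)=\varphi(x)+\varphi(h)$.

The triples $(0,h,x+h)$ and $(0,\varphi(h),\varphi(x+h))$, both shifted by $-1/2$, then have equal signatures under $v$ and $\tilde v$. Rigidity and (A.2) give $f(x+h)=0$. Since $|x+h-x^*|\le h$, this proves (B.2).

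It follows that $|\varphi(x)-x|\le2|\kappa-1|+|\varphi(1)-1|+L^2h$ for all $x$. At each point, $|\varphi(x)-x|$ and $|v(x)-\tilde v(x)|$ are within a factor $L$ of each other. This gives (3.2). For the nets, partition the values $(v(1),v(h)/h)\in[0,1]\times[0,L]$ into squares of side $h$, choose one link per occupied square, and rescale $h$ by a constant. ∎

### B.3 INTERMEDIATE EXPONENTS: THEOREM 3.2(c)

On $[0,1]$, define

$$f(x)=\sum_{k\ge1}4^{-k}\big(x-\operatorname{dist}(x,4^{-k}\mathbb Z)\big),\qquad\varphi_0(x)=\frac{x+f(x)}3,\qquad\varphi(x)=\varphi_0(x)+\frac{x^d}3.$$

Distance to a lattice is subadditive, so $f$ is superadditive. It is also nondecreasing and $\frac23$-Lipschitz. The $k$-th term vanishes for $x\le4^{-k}/2$, which gives $0\le f(x)\le3x^2$. Take $\tilde v(x)=x/2$ and the odd extension $v$ of $\varphi/2$. These links are regular, with $L$ depending on $d$, and $\varphi(1)=7/9<1$.

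For $x\le y$ and $s=x+y$, we have $|\varphi(x)-x\varphi(s)/s|\le2xs$. Superadditivity gives

$$3\big(\varphi(s)-\varphi(x)-\varphi(y)\big)\ge s^d-x^d-y^d\ge2xy\,s^{d-2}\ge(xs)^{d/2}.$$

By (B.1), triples under different links have $\delta\le2(9L\varepsilon)^{2/d}+2L\varepsilon$. Triples under the same link have $\delta\le2L\varepsilon$. Thus $\omega(\varepsilon)\le C\varepsilon^{2/d}$ for $\varepsilon\le1$.

For the reverse bound, let $x=4^{-k}/2$ with $k\ge1$. At the points $x,2x,3x$, terms of $f$ with index below $k$ vanish, and those with index above $k$ are linear. The $k$-th term takes the values $0,4x^2,4x^2$. Therefore

$$f(3x)=f(x)+f(2x),\qquad f(3x)-3f(x)=4x^2.$$

The first identity shows that $a=(0,x,3x)$ and $b=(0,\varphi_0(x),\varphi_0(3x))$ satisfy $\|\sigma_v(a)-\sigma_{\tilde v}(b)\|\le(3x)^d$. The second, with (A.2), gives $\delta(a,b)\ge x^2/6$. Given $0<\varepsilon\le1$, the largest such $x$ with $(3x)^d\le\varepsilon$ is at least $\varepsilon^{1/d}/12$. Hence $\omega(\varepsilon)\ge c\varepsilon^{2/d}$, and $\Gamma(T)=\Theta(T^{1-1/d})$. ∎

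### B.4 PROOF OF COROLLARY 3.3

A ratio of two odd cubics is a fractional-linear function of $z^2$, with no pole on the relevant domain. It is therefore monotone.

The quintic inverses have derivatives in $[7/4,9/4]$, so that family is regular with $L=3$. For $0<z<1/2$ they equal

$$z\big(\tfrac14-z^2\big)\big(k(z^2)-\alpha\big),\qquad k(s)=\frac2{1/4-s}-\frac{s+1/4}4.$$

Since $k$ is increasing, any ratio of two of them is monotone.

Linear, probit and logistic inverses are positive multiples of $z$, $\Phi^{-1}((1+z)/2)$ and $\operatorname{artanh}z$. On the positive half-line, each is a convex function of the preceding one that vanishes at zero (van Zwet, 1964). Their ratios are thus monotone. Theorem 3.2(a) applies in all three cases.

The final two links are distinct and regular, and both have slope $1/2$ at zero and value $1/2$ at one. Letting $h\downarrow0$ in (3.2) shows that they do not form a rigid family. Theorem 3.1 gives linear regret. ∎

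## C SCOPE AND REMAINING QUESTIONS

The rates are sharp up to logarithms, and we do not know whether any logarithm is necessary for cubic inverses. The dependence on $K$ is sharp, up to logarithms, when $\omega(\varepsilon)=O(\varepsilon)$; otherwise the bounds are matched only for fixed $K$. The least storage needed for near-optimal regret lies between two and $O(\log^2T)$ answers for the cubic family. The one-answer lower bound uses the environment's knowledge of which answer is stored. Whether a particular judge applies one link across different prompts is an empirical question that we have not tested.
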